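\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\tran}{{\mathsf{T}}}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\bK{\mathbf{K}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bdelta{\boldsymbol{\delta}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\nulin{\nu_{\mathrm{lin}}}
\def\nuorc{\nu_{\mathrm{orc}}}

\title{\LARGE \bf
$\nu$-Synthesis: Limits of Linear State Feedback\\ and the Price of Local Adaptation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

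\begin{document}
\maketitle

\begin{abstract}
We ask how small state feedback can make the robustness measure $\nu$ of Kjellqvist and Doyle. With $n$ uncertain channels, the optimum over linear controllers is NP-hard to approximate within $n^{1-\epsilon}$, and on some plants nonlinear controllers do better by a factor approaching $n$.
Given a compact library of finite impulse responses, a local pricing rule comes arbitrarily close to the margin of an oracle that selects responses knowing the size of every uncertainty.
For normalized libraries of degree $q$, and total uncertainty $T\geq\log_2 q$ within a fixed fraction of that margin, the rule has peak gain $\exp\exp O(\sqrt{T\log q})$ regardless of $n$.
A family of examples shows that no deterministic causal controller improves the order of the inner exponent.
\end{abstract}

\section{Introduction}
A robustness measure is most useful when we can design for it.
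Kjellqvist and Doyle~\cite{KD} measure a diagonal uncertainty by the sum of the gains of its $n$ entries, and let $1/\nu$ be the smallest sum that destabilizes a given system.
Thus $n$ decoupled unit loops have $\nu=1$, whereas one ring through $n$ uncertainties has $\nu=1/n$.
We ask how small feedback can make $\nu$, and what kind of controller it takes.

The kind of controller matters. Consider a ring of relays, with indices taken modulo $n$:
\begin{equation}\label{eq:relay}
x_j(t+1)=\big(\bdelta_j(x_j-u_j)\big)(t)+Wu_{j-1}(t).
\end{equation}
Node $j$ can keep its signal, which exposes it to the uncertainty $\bdelta_j$, or pass it on through a known gain $W>n$.
If the uncertain gains sum to less than $n$, one of them is below one. A designer who knows which one can deliver every signal there.
A linear controller must commit in advance, and we will see that any total above $W/(W-n)$ defeats it.
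For large $W$, knowing where the uncertainty sits is worth a factor of almost $n$.
This effect has no counterpart in the structured singular value $\mu$, where all gains may be maximal at once.

This article shows that a controller can learn what it needs while it runs, and determines what the learning costs.
We work in discrete time with a known nominal plant, exact state measurements, deterministic controllers and diagonal time-varying uncertainty on $\ell_\infty$.
\begin{enumerate}
\item Linear controllers, even time-varying ones, can lose a factor approaching $n$ (Theorem~\ref{thm:relay}). Their optimal $\nu$ is NP-hard to approximate within $n^{1-\epsilon}$, even on networks of degree two (Theorem~\ref{thm:hard}).
\item Given a compact library of finite impulse responses, a rule that exchanges prices between neighbors approaches the margin of an oracle that is told all the gains and uses the same library (Theorem~\ref{thm:main}). For the routing plants defined below, no controller has a larger margin than the oracle (Proposition~\ref{prop:optimal}).
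\item For a normalized library of degree $q$, and a total $T\geq\log_2q$ within a fixed fraction of the oracle's margin, the peak gain is at most $\exp\exp O(\sqrt{T\log q})$. On a family of networks, every controller has worst-case peak gain $\exp\exp\Omega(\sqrt{T\log q})$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Earlier synthesis work concerns the upper bound $\overline\nu$ of~\cite{KD}, which Li and Doyle~\cite{LD} minimize heuristically over linear controllers.
Kjellson and Tegling~\cite{KT} compute $\nu$ for a given system, building on~\cite{EH}.
We know of no earlier results on minimizing $\nu$ itself.
For $\mu$, linear time-varying control offers no advantage over time-invariant control~\cite{KhD}.

That switching can stabilize a compact family of plants is classical~\cite{FB}; see~\cite{SHW} for a recent account of the need for nonlinear feedback.
Discarding hypotheses that the data contradict is the idea of unfalsified control~\cite{ST}, and Sokolov~\cite{Sok} estimates perturbation norms online in single-loop $\ell_1$ control.
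The closest distributed schemes~\cite{HD,YHW} treat unknown constant parameters rather than dynamic uncertainty.
For unknown linear plants, costs exponential in the dimension are unavoidable~\cite{CH}.
Our controller borrows amplitude-dependent responses from~\cite{YH} and optimistic value updates from~\cite{Korf}.

\subsection{Outline}
Section~\ref{sec:prelim} sets up the synthesis problem, and Section~\ref{sec:linear} treats linear controllers.
We construct the adaptive controller in Section~\ref{sec:adaptive} and prove matching lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}
Vector inequalities are entrywise, $\one$ is the all-ones vector, $e_j$ is the $j$th unit vector, and $\Sigma=\{\delta\geq0:|\delta|_1=1\}$.
For a signal, $\|x\|_\infty=\sup_{t,j}|x_j(t)|$.
Cycles are directed and simple, and a self-loop is a cycle of length one.
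With $\rho$ the spectral radius, we abbreviate
\[
\rho_M(\delta):=\rho(M\diag\delta).
\]

\subsection{The robustness of a controlled system}
We study
\begin{equation}\label{eq:plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\quad x(0)=0,\\
z(t)&=Cx(t)+Du(t),\\
w&=\bDelta(z+d)+d',
\end{aligned}
\end{equation}
where $x(t),w(t),z(t)\in\R^n$.
The disturbances $d,d'$ have size $\sigma:=\max\{\|d\|_\infty,\|d'\|_\infty\}$.
The uncertainty $\bDelta=\diag(\bdelta_1,\ldots,\bdelta_n)$ is causal, linear, time-varying and $\ell_\infty$-stable.
Its \emph{gain vector} $\delta$ lists the induced norms of the $\bdelta_j$, and its \emph{cost} is $|\delta|_1$. By causality,
\begin{equation}\label{eq:peak}
\begin{aligned}
|w_j(t)|&\leq\delta_j(\zeta_j(t)+\sigma)+\sigma,\\
\zeta_j(t)&:=\max_{s\leq t}|z_j(s)|.
\end{aligned}
\end{equation}

A \emph{controller} $\bK$ is a deterministic causal map from $x$ to $u$ that maps zero to zero.
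A \emph{linear} controller may be time-varying and centralized.
The loop is \emph{stable} if there is a constant $c$ such that $\|x\|_\infty+\|u\|_\infty\leq c\sigma$ for all bounded disturbances.
Its \emph{peak gain} $\gamma(\bK,\bDelta)$ is the supremum of $\|z\|_\infty/\sigma$ over nonzero bounded disturbances.

\begin{definition}
The \emph{margin} of $\bK$ is the infimum of the costs of the uncertainties that make the loop unstable. Its reciprocal is $\nu(\bK)$.
\end{definition}

For a nominally stabilizing linear time-invariant controller, this is the measure of~\cite{KD} applied to the nominal map $\mathbf G$ from $w$ to $z$.
Let $M_{ij}$ be the $\ell_1$ norm of the impulse response of $\mathbf G_{ij}$. Then, by \cite[Prop.~1]{KD} and \cite[Prop.~2]{KT},
\begin{equation}\label{eq:formula}
\nu(\bK)=\max_{\delta\in\Sigma}\rho_M(\delta).
\end{equation}

\subsection{Libraries of responses}
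We describe the design choices as in system level synthesis~\cite{SLS}.
A \emph{response} for node $j$ with horizon $H$ is a sequence $\phi=(\phi^x(s),\phi^u(s))_{s\geq1}$ that vanishes for $s>H$ and satisfies
\[
\phi^x(1)=e_j,\qquad\phi^x(s+1)=A\phi^x(s)+B\phi^u(s).
\]
Put $\phi^z=C\phi^x+D\phi^u$ and $m_i(\phi)=\sum_s|\phi^z_i(s)|$.
A \emph{library} consists of a nonempty compact set $\cS_j$ of responses for each node, with a common horizon.
These sets can encode locality and delay constraints.

Once $x(t+1)$ is measured, $w(t)$ is known from~\eqref{eq:plant}.
The controller can then assign any $\phi_{j,t}\in\cS_j$ to the sample $w_j(t)$ and use
\begin{equation}\label{eq:conv}
u(t)=\sum_j\sum_{\tau<t}\phi^u_{j,\tau}(t-\tau)\,w_j(\tau).
\end{equation}
By induction, $x$ and $z$ obey~\eqref{eq:conv} with $\phi^x$ and $\phi^z$ in place of $\phi^u$.
A fixed choice $\phi_{j,t}=\phi_j$ gives a linear time-invariant controller whose matrix $M$ has columns $m(\phi_j)$.
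Let $\cM$ be the compact set of these matrices.

\begin{definition}
The \emph{linear value} and the \emph{oracle value} of a library are
\[
\nulin:=\min_{M\in\cM}\max_{\delta\in\Sigma}\rho_M(\delta),\quad
\nuorc:=\max_{\delta\in\Sigma}\min_{M\in\cM}\rho_M(\delta).
\]
\end{definition}

Designing for $\mu$, which equals $\rho(M)$, approximates both values within a factor $n$.
Spectral radius problems with independently chosen columns are known to be tractable~\cite{BN}, and we include the short argument.

\begin{prop}\label{prop:basic}
We have $\nuorc\leq\nulin\leq n\nuorc$.
If the $\cS_j$ are polytopes given by rational inequalities, then for any rational $g>\nuorc$ one linear program yields a linear controller with $\nu<ng$.
\end{prop}
\begin{proof}
A max-min is at most the min-max. Also, $\rho_M(\delta)\leq\rho(M)$ on $\Sigma$, and taking $\delta=\one/n$ shows that $\min_M\rho(M)\leq n\nuorc$.
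Finally, $\rho(M)<ng$ if and only if $Ms<ngs$ for some $s>0$. After scaling $s$ and substituting $\psi_j=s_j\phi_j$, this reads
\[
s\geq\one,\quad\psi_j\in s_j\cS_j,\quad\textstyle\sum_jm(\psi_j)\leq ngs-\one,
\]
which is a linear program with the usual slack variables for absolute values.
\end{proof}

\subsection{Routing plants}
Most of our examples have the following form.
Take a digraph on $n$ nodes in which every node has a successor.
Call a node with several successors a \emph{fork}, and assume that the successors of a fork have no other predecessor.

In the associated \emph{routing plant}, $A=0$ and $B=0$. Node $j$ divides $x_j$ into real flows on its outgoing arcs, and $z_i$ is the total flow into $i$.
The inputs are the flows on all but one of the arcs leaving each fork.
The set $\cS_j$ consists of the horizon-one responses that divide a unit into non-negative flows out of $j$, with all other flows zero.

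If $j$ is not a fork, then no predecessor of its successor is a fork.
So for every node $j$, and whatever the input,
\begin{equation}\label{eq:conserve}
x(t)=\xi e_j\quad\Longrightarrow\quad\sum_{i:\,j\to i}z_i(t)=\xi.
\end{equation}

Suppose that every node can reach one of the disjoint cycles $\mathcal C_1,\ldots,\mathcal C_r$.
Route around these cycles, and from all other nodes along shortest paths to their union.
This creates no further cycle, so the resulting $M\in\cM$ satisfies
\begin{equation}\label{eq:route}
\rho_M(\delta)=\max_{s\leq r}\Big(\prod_{j\in\mathcal C_s}\delta_j\Big)^{1/|\mathcal C_s|}.
\end{equation}

\section{$\nu$ under linear feedback}\label{sec:linear}
A time-varying controller could try to keep its weak points moving.
But the uncertainty has memory, so it can store a signal until the weak point returns.
The next lemma adapts the standard destabilizing construction of $\ell_1$ robust control~\cite{DK}.

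Let $\bK$ be linear, and let $G(t,\tau)$ be the strictly causal kernel of the nominal map from $w$ to $z$.
Call the arc $j\to i$ \emph{$c$-persistent} if, for infinitely many $\tau$, there is a $t>\tau$ with $|G_{ij}(t,\tau)|\geq c$.

\begin{lemma}\label{lem:cycle}
If $k$ arcs that are $c$-persistent form a cycle, where $c>0$, then $\nu(\bK)\geq c/k$.
\end{lemma}
\begin{proof}
Let $j_0,j_1,\ldots$ run around the cycle forever, and fix $g>1/c$.
Let $d$ be a unit impulse at node $j_0$ and time $t_0=0$, let $d'=0$, and put $y=z+d$.
Given $t_r$, choose $t_{r+1}>\tau_r\geq t_r$ with $|G_{j_{r+1}j_r}(t_{r+1},\tau_r)|\geq c$, and set
\[
w_{j_r}(\tau_r)=\pm g\,y_{j_r}(t_r).
\]
Choose the sign so that the contribution to $z_{j_{r+1}}(t_{r+1})$ does not oppose the total contribution of the earlier samples.
All other samples of $w$ are zero.
Later samples do not affect time $t_{r+1}$, so $|y_{j_r}(t_r)|\geq(gc)^r\to\infty$.

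These assignments define a causal linear diagonal $\bDelta$ with at most one nonzero kernel entry per output time.
Its cost is at most $kg$. Let $g\downarrow1/c$.
\end{proof}

Returning to the relays, we find that the factor $n$ in Proposition~\ref{prop:basic} cannot be reduced.

\begin{theorem}\label{thm:relay}
Let $W>n\geq2$, and write~\eqref{eq:relay} as
\[
x_j(t+1)=Wu_{j-1}(t)+w_j(t),\qquad z=x-u.
\]
Every linear controller has $\nu\geq1-n/W$, while some polytopic library has $\nuorc\leq1/n$.
\end{theorem}
\begin{proof}
Let $\cS_j$ be the convex hull of the responses that pass the signal on $s$ times and then keep it, for $0\leq s<n$.
Given $\delta\in\Sigma$, deliver every signal to a node $i$ with $\delta_i\leq1/n$.
Only row $i$ of $M$ is nonzero and $M_{ii}=1$, so $\rho_M(\delta)=\delta_i\leq1/n$.

Now let $\bK$ be linear. We may assume that the loop is stable for $\bDelta=0$, since otherwise $\nu(\bK)=\infty$.
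Apply a unit impulse in $w_j$ at time $\tau$ to the nominal loop. Let $\xi_s$ and $g_s$ be the values of $x_{j+s}$ and $z_{j+s}$ at time $\tau+1+s$.
Then $\xi_0=1$ and $\xi_{s+1}=W(\xi_s-g_s)$. Since $\xi$ is bounded,
\[
\sum_{s\geq0}W^{-s}g_s=1.
\]
Put $a=n/W$. Comparing with $\sum_s(1-a)a^s=1$ gives an $s$ with $|g_s|\geq(1-a)n^s$.

If for some $j$ we can take $s=0$ for infinitely many $\tau$, then the self-loop at $j$ is $(1-a)$-persistent.
Otherwise every node has an outgoing $(1-a)n$-persistent arc, and these arcs contain a cycle of length at most $n$.
In both cases Lemma~\ref{lem:cycle} gives $\nu(\bK)\geq1-a$.
\end{proof}

A gap of order $n$ does not require large gains.
In a routing plant with out-degrees at most $q$, \eqref{eq:conserve} shows that some arc of the graph leaving each node is $1/q$-persistent.
If the longest cycle has length $\ell$, it follows that
\begin{equation}\label{eq:longest}
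\nu(\bK)\geq\frac1{q\ell}\quad\text{for every linear }\bK.
\end{equation}

For example, take a path on $m\geq2$ vertices with arcs in both directions, and subdivide every arc, so that $n=3m-2$.
All cycles have length four, so linear controllers have $\nu\geq1/8$.
There are $m-1$ cycles and each node lies on at most two. For $\delta\in\Sigma$, the gains on one of them therefore sum to at most $2/(m-1)$.
By~\eqref{eq:route} and the AM--GM inequality, $\nuorc\leq3/(2(n-1))$.

\subsection{The complexity of linear synthesis}
By~\eqref{eq:route} and~\eqref{eq:longest}, a robust linear design for a routing plant of bounded degree amounts to a long cycle.
Long directed cycles are hard to find~\cite{BHK}.
As in that paper, we chain copies of the two disjoint paths problem.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/2)$. For routing plants with in- and out-degrees at most two, it is NP-hard to distinguish between the following cases:
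\begin{enumerate}
\item $\nulin\leq n^{\epsilon-1}$.
\item Every linear controller has $\nu\geq n^{-\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}.
Delete the vertices that reach neither $t_1$ nor $t_2$. We may assume that $s_1$ and $s_2$ survive. Let $m$ vertices remain.

Take $R=m^{\lceil3/\epsilon\rceil}$ copies, indexed by superscripts, and add the arcs
\[
t_1^r\to s_1^{r+1},\qquad t_2^{r+1}\to s_2^r\qquad(1\leq r<R),
\]
together with $t_1^R\to s_2^R$ and $t_2^1\to s_1^1$.
Every vertex now has a successor.
If the disjoint paths exist, their copies form a cycle of length at least $R$ that every vertex can reach.

Conversely, a cycle that meets three copies meets three consecutive copies $r-1,r,r+1$.
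On each side of copy $r$ there is only one arc in each direction, so the cycle uses all four arcs.
After entering at $s_1^r$ it must leave at $t_1^r$, since leaving at $t_2^r$ would close the cycle without a visit to copy $r+1$.
It later passes from $s_2^r$ to $t_2^r$, which gives the disjoint paths.
Hence, if the paths do not exist, every cycle has at most $2m$ vertices.

Replace the arcs leaving each vertex by a binary out-tree and the arcs entering it by a binary in-tree. Then subdivide every arc.
This preserves cycles and reachability, multiplies lengths by $O(m)$, and yields a routing plant with degrees at most two.
For an absolute constant $c$, we have $R\leq n\leq cm^2R$ and the following.
If the paths exist, \eqref{eq:route} gives $\nulin\leq1/R\leq cm^2/n$.
If not, \eqref{eq:longest} gives $\nu\geq1/(cm^2)$ for every linear controller.
Instances with $m<c$ can be solved directly, and for the others $cm^2\leq m^3\leq n^\epsilon$.
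\end{proof}

Unless P${}={}$NP, no polynomial-time method for linear synthesis improves the exponent in the factor $n$ that we get by designing for $\mu$.

\section{$\nu$ under adaptive feedback}\label{sec:adaptive}
\subsection{An algorithm based on local prices}
Let node $i$ post a price $p_i$ for signals sent to its uncertainty.
Node $j$ selects its cheapest response and pays
\begin{equation}\label{eq:value}
v_j(p):=\min_{\phi\in\cS_j}\sum_ip_i\,m_i(\phi).
\end{equation}
Fix a minimizer $\phi_j(p)$ for each $p$. For polytopic libraries, \eqref{eq:value} is a linear program.
A node raises its price when the data show that it spends almost as much as it earns, or more.

A node cannot tell the output of its uncertainty from a disturbance of unknown size, and a price raised by mistake can mislead the network.
Algorithm~\ref{alg:prices} therefore keeps a separate price vector $p^l$ for each order of magnitude $l$, which we call a \emph{level}.
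Only prices that have been raised need to be stored.

\begin{algorithm}
\caption{Adaptive $\nu$-control with local prices}\label{alg:prices}
\begin{algorithmic}
\Require Library $(\cS_j)$, $\lambda\in(0,1)$, $\Gamma>1$.
\State $p_j^l\gets1$ for all nodes $j$ and all $l\in\mathbb Z$
\For{$t=0,1,\ldots$}
\State Measure $x(t+1)$ and recover $w(t)$
\For{all $j$ with $w_j(t)\neq0$, simultaneously}
\State $l\gets\lfloor\log_\Gamma|w_j(t)|\rfloor$
\State $\phi_{j,t}\gets\phi_j(p^l)$
\If{$v_j(p^l)|w_j(t)|>\lambda p_j^l\,(\zeta_j(t)+\Gamma^l)$}
\State $p_j^l\gets p_j^l/\lambda$, effective from step $t+1$
\EndIf
\EndFor
\State Apply $u(t+1)$ from~\eqref{eq:conv}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:degree}
Let $q\geq2$. A library is \emph{normalized of degree $q$} if the matrix
\[
\overline M_{ij}:=\sum_s\max_{\phi\in\cS_j}|\phi^z_i(s)|
\]
has entries at most one, and at most $q$ nonzero entries in each row and each column.
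\end{definition}

The bound on the entries is a choice of units, since dividing $z$ by a constant multiplies all costs by that constant.
Routing plants with in- and out-degrees at most $q$ satisfy the definition.

To select its response, node $j$ needs its own signals $w_j,z_j$ and the current prices of at most $q$ nodes.
Computing $w$, $z$ and $u$ is also local when the plant and the responses are localized.

\subsection{Two estimates for non-negative matrices}
A small spectral radius does not by itself limit amplification.
It does when the entries and the sum of the gains are bounded.

\begin{lemma}\label{lem:growth}
Let $M$ have entries in $[0,1]$, and let $\alpha\geq0$ satisfy $\rho_M(\alpha)\leq\lambda<1$.
If $b>0$ and $0\leq y\leq b\one+M\diag(\alpha)y$, then
\[
\max_iy_i\leq b+\alpha^\tran y\leq b\exp\Big(\frac{|\alpha|_1}{1-\lambda}\Big).
\]
\end{lemma}
\begin{proof}
The first inequality holds because $M_{ij}\leq1$.
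For $\lambda'\in(\lambda,1)$, there is an $r>0$ with $M\diag(\alpha)r\leq\lambda'r$.
Number the indices so that $y_i/r_i$ is non-increasing. Then
\[
\sum_{j\geq i}M_{ij}\alpha_jy_j\leq\frac{y_i}{r_i}\sum_{j\geq i}M_{ij}\alpha_jr_j\leq\lambda'y_i.
\]
With $s_i=b+\sum_{j\leq i}\alpha_jy_j$, the hypothesis gives $(1-\lambda')y_i\leq s_{i-1}$.
Hence $s_i\leq s_{i-1}\big(1+\alpha_i/(1-\lambda')\big)$.
Multiply over $i$ and let $\lambda'\downarrow\lambda$.
\end{proof}

\begin{remark}\label{rem:oracle}
Consider a fixed choice $M$ from a normalized library of degree $q$, with $\rho_M(\delta)\leq1/2$ and $|\delta|_1\leq T$.
By~\eqref{eq:peak}, the lemma applies to $y=\zeta(t)+\sigma\one$ with $b=(q+1)\sigma$.
So, within half its margin, the oracle has peak gain at most $(q+1)\exp(2T)$.
\end{remark}

The next lemma describes the prices that the oracle would post. Only a few of them are high, however large the network.

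\begin{lemma}\label{lem:count}
Let $M$, $\alpha$ and $\lambda$ be as in Lemma~\ref{lem:growth}, with at most $q\geq2$ nonzero entries in each row and column of $M$. Let $|\alpha|_1\leq T'$, where $T'>0$, and put
\begin{equation}\label{eq:EN}
\begin{aligned}
E&=\exp\big(T'/(1-\lambda)\big),\\
N&=2T'q^3\exp\big(2\sqrt{\log E\,\log q}\big).
\end{aligned}
\end{equation}
The solution of $p^\star=\one+\diag(\alpha)M^\tran p^\star$ satisfies $\one\leq p^\star\leq qE\one$, and at most $N$ of its entries are two or larger.
\end{lemma}
\begin{proof}
The Neumann series gives a unique solution, and $p^\star\geq\one$.
The vector $y=M^\tran p^\star$ satisfies $y\leq q\one+M^\tran\diag(\alpha)y$.
Since $\rho_{M^\tran}(\alpha)=\rho_M(\alpha)$, Lemma~\ref{lem:growth} gives $p_j^\star=1+\alpha_jy_j\leq qE$.

Let $f(s)$ be the number of $j$ with $p_j^\star\geq s$, and put
\[
h=\Big\lceil\sqrt{\log E/\log q}\,\Big\rceil,\qquad\kappa=(qE)^{1/h}.
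\]
If $p_j^\star\geq s\geq2$, then $\alpha_j\sum_iM_{ij}p_i^\star\geq s/2$.
So either $\alpha_j\geq1/(2q\kappa)$, or $p_i^\star\geq\kappa s$ for some $i$ with $M_{ij}>0$.
The first case occurs at most $2q\kappa T'$ times. In the second, each $i$ accounts for at most $q$ indices $j$. Thus
\[
f(s)\leq2q\kappa T'+qf(\kappa s)\qquad(s\geq2).
\]
As $f(2\kappa^h)=0$, iterating $h$ times gives $f(2)\leq2T'\kappa q^{h+1}$.
Both $\kappa$ and $q^h$ are at most $q\exp\sqrt{\log E\log q}$, so $f(2)\leq N$.
\end{proof}

\subsection{Margin and peak gain}
We can now show that the algorithm tolerates nearly everything that the oracle does.

\begin{theorem}\label{thm:main}
For all $\lambda\in(0,1)$, $T\geq1$ and $q\geq2$, there is an explicit $\Gamma$ with
\begin{equation}\label{eq:size}
\log\log\Gamma\leq c_\lambda\big(\sqrt{T\log q}+\log q\big),
\end{equation}
where $c_\lambda$ depends only on $\lambda$, such that the following holds.
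Let $\bK$ be Algorithm~\ref{alg:prices} for any plant~\eqref{eq:plant} with a normalized library of degree $q$.
If the gain vector of $\bDelta$ satisfies
\begin{equation}\label{eq:hyp}
|\delta|_1\leq T,\qquad\min_{M\in\cM}\rho_M(\delta)\leq\lambda^4,
\end{equation}
then the loop is stable and $\gamma(\bK,\bDelta)\leq\Gamma^2/(1-\lambda)$.
In particular, if $T\nuorc\leq\lambda^4$, this holds for every $\bDelta$ of cost at most $T$.
\end{theorem}
\begin{proof}
Put $T'=T/\lambda^3$, take $E$ and $N$ from~\eqref{eq:EN}, and set
\[
R=\frac{N\log(qE)}{\log(1/\lambda)},\qquad\Gamma=(2qT'E)^{R+2}.
\]
Since $\log E=T/(\lambda^3(1-\lambda))$, this satisfies~\eqref{eq:size}.

If $\sigma=0$, all signals vanish. Otherwise let $l$ be the least integer with $\theta:=\Gamma^l\geq\sigma/(1-\lambda)$.
Call a sample $w_j(t)$ \emph{large} if $|w_j(t)|\geq\theta$.
For a large sample we have $\sigma\leq\theta$ and $\sigma\leq(1-\lambda)|w_j(t)|$, so~\eqref{eq:peak} gives
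\begin{equation}\label{eq:large}
|w_j(t)|\leq\frac{\delta_j}{\lambda}\big(\zeta_j(t)+\theta\big).
\end{equation}
Put $Z(t)=\theta+\max_j\zeta_j(t)$, which is non-decreasing with $Z(0)=\theta$. Every sample, large or not, satisfies
\begin{equation}\label{eq:all}
|w_j(t)|\leq T'Z(t).
\end{equation}
We follow only the prices $p=p^l$.

\emph{Step 1: these prices are raised at most $R$ times.}
Put $\alpha=\delta/\lambda^3$. By~\eqref{eq:hyp}, there is an $M^\star\in\cM$ with $\rho_{M^\star}(\alpha)\leq\lambda$.
As $M^\star\leq\overline M$, Lemma~\ref{lem:count} applies and provides $p^\star$.

Initially $p\leq p^\star$. Suppose that this still holds when node $j$ raises its price.
The sample that triggers the raise is large, so~\eqref{eq:large} and the test in the algorithm give $\delta_jv_j(p)>\lambda^2p_j$. Therefore
\[
1<\frac{p_j}{\lambda}<\alpha_jv_j(p)\leq\alpha_j\sum_iM^\star_{ij}p_i^\star=p_j^\star-1.
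\]
Thus $p\leq p^\star$ always holds, and only nodes with $p_j^\star>2$ ever raise their price.
There are at most $N$ such nodes, and each raises at most $\log(qE)/\log(1/\lambda)$ times.

\emph{Step 2: growth between raises is bounded.}
Let $t_0<t$. Assume that all samples before time $t$ are smaller than $\Gamma\theta$ in magnitude, and that $p$ is not raised at any step strictly between $t_0$ and $t$. We claim that
\begin{equation}\label{eq:phase}
Z(t)\leq2qT'E\,Z(t_0).
\end{equation}

Split the samples before time $t$ into two groups.
The first contains those at times up to $t_0$ and those that are not large.
Each is at most $T'Z(t_0)$ in magnitude, by~\eqref{eq:all} or by $\theta\leq Z(t_0)$.
The rows of $\overline M$ sum to at most $q$. So, whichever responses they were assigned, these samples contribute at most $qT'Z(t_0)$ to any $|z_i(s)|$.

The remaining samples all lie on level $l$ and see the same prices $p$.
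At node $j$ they all use the response $\phi_j(p)$.
Let $M$ have columns $m(\phi_j(p))$, so that $(M^\tran p)_j=v_j(p)$.
None of these samples triggers a raise. Together with~\eqref{eq:large}, this gives
\[
|w_j(s)|\leq\beta_j\big(\zeta_j(s)+\theta\big),\quad
\beta_j:=\min\Big\{\frac{\delta_j}{\lambda},\frac{\lambda p_j}{v_j(p)}\Big\},
\]
where the second term is infinite if $v_j(p)=0$.
Now $p^\tran M\diag\beta\leq\lambda p^\tran$ and $p>0$, so $\rho_M(\beta)\leq\lambda$. Also $|\beta|_1\leq T'$.

Adding the two groups, we find that $y=\zeta(t)+\theta\one$ satisfies
\[
y\leq2qT'Z(t_0)\one+M\diag(\beta)y.
\]
Lemma~\ref{lem:growth} yields~\eqref{eq:phase}.

\emph{Step 3: no sample rises above level $l$.}
Assume inductively that all samples before time $t$ are smaller than $\Gamma\theta$ in magnitude.
The raises cut $[0,t]$ into at most $R+1$ intervals to which Step~2 applies. Hence
\[
Z(t)\leq(2qT'E)^{R+1}\theta.
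\]
By~\eqref{eq:all}, $|w_j(t)|<\Gamma\theta$ for all $j$, which completes the induction.

Both $\|w\|_\infty$ and $\|z\|_\infty$ are thus at most $\Gamma\theta$, and $\Gamma\theta\leq\Gamma^2\sigma/(1-\lambda)$ by the choice of $l$.
Since the library is compact with finite horizon, \eqref{eq:conv} bounds $\|x\|_\infty$ and $\|u\|_\infty$ by a constant times $\|w\|_\infty$.
\end{proof}

The parameter $\Gamma$ does not depend on $n$, $\sigma$ or $\nuorc$.
The proof uses $\bDelta$ only through~\eqref{eq:peak}, so it also covers nonlinear uncertainty.

\begin{corollary}\label{cor:margin}
For every plant~\eqref{eq:plant} and every library, $\inf_{\bK}\nu(\bK)\leq\nuorc$.
\end{corollary}
\begin{proof}
Let $T>0$ satisfy $T\nuorc<1$, and choose $\lambda\in(0,1)$ with $T\nuorc\leq\lambda^4$.
Rescale $z$ so that the library is normalized of degree $\max\{n,2\}$ and the rescaled $T$ is at least one.
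The product $T\nuorc$ is unchanged, so Theorem~\ref{thm:main} applies.
\end{proof}

For the relays, Algorithm~\ref{alg:prices} therefore achieves every margin below $n$, while no linear controller exceeds $W/(W-n)$.
On the plants of Theorem~\ref{thm:hard} it achieves every margin below $1/\nulin$ without searching for a long cycle.
Each node simply sends its signal to its cheapest successor.

\section{Limits of adaptation}\label{sec:lower}
\subsection{The margin}
For a general plant, a controller might beat the oracle by going outside the library or by exploiting signs.
For routing plants neither helps.

\begin{prop}\label{prop:optimal}
For every routing plant, $\inf_{\bK}\nu(\bK)=\nuorc$, where the infimum is over all controllers.
\end{prop}
\begin{proof}
By Corollary~\ref{cor:margin}, it suffices to destabilize any $\bK$ with gains at most $\delta$ whenever $\min_M\rho_M(\delta)>1$.

Consider the strongly connected components that no arc leaves. Every node can reach one of them.
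By~\eqref{eq:route}, they cannot all contain a cycle on which the product of the $\delta_j$ is at most one.
Let $S$ be one in which all cycle products exceed one.
For some $\eta>1$, giving each arc $j\to i$ in $S$ the length $\log(\delta_j/\eta)$ creates no negative cycle.
Let $\log p_j$ be the distance from $j$ to a fixed node of $S$. Then $\delta_jp_i\geq\eta p_j$ on every arc $j\to i$ in $S$.

Let $d$ be a unit impulse in $S$ at time zero, let $d'=0$, and put $y=z+d$.
Set $w_j(t)=\delta_j|y_j(t)|$ on $S$ and $w_j=0$ elsewhere.
Along the resulting trajectory this is a linear uncertainty with gains $\pm\delta_j$, and $x\geq0$.
The outputs at the successors of a fork $j$ sum to $x_j$. The output at any other node is the sum of the states of its predecessors. Hence
\[
\sum_{i\in S}p_i|y_i(t+1)|\geq\sum_{j\in S}w_j(t)\min_{i:\,j\to i}p_i\geq\eta\sum_{j\in S}p_j|y_j(t)|,
\]
and the loop is unstable.
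\end{proof}

\subsection{The peak gain}
The oracle's gain in Remark~\ref{rem:oracle} is exponential in $T$, whereas the bound in Theorem~\ref{thm:main} is doubly exponential in $\sqrt T$.
The second exponential is unavoidable.
The uncertainty can spend part of its total on an amplifier and the rest on many weak return paths, which it reveals one at a time.

\begin{theorem}\label{thm:lower}
Let $q\geq2$ be a power of two, let $h$ be a positive multiple of eight, and put $T=h^2\log_2q$.
There is a routing plant with in- and out-degrees at most $q$ and $T\nuorc\leq1/2$ with the following property.
For every controller $\bK$, some memoryless time-varying $\bDelta$ of cost at most $T$ gives
\[
\log_2\log_2\gamma(\bK,\bDelta)\geq\tfrac18\sqrt{T\log_2q}.
\]
\end{theorem}
\begin{proof}
Put $k=T/2$, an integer with $k\geq4h$ and $q^{h^2}=4^k$.
Identify the leaves of a complete $q$-ary out-tree of depth $h$ with those of a complete $q$-ary in-tree of depth $h$.
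Join the root of the in-tree to the root of the out-tree by a path, so that every cycle has $k$ nodes.
This graph is strongly connected and defines a routing plant.

The graph has $k$ layers. Of these, $2h-1$ have sizes $q,q^2,\ldots,q^h,\ldots,q^2,q$, and the others are single nodes.
The product of the sizes is $q^{h^2}$.
There is one cycle through each leaf, and all nodes in a layer lie on equally many cycles.

Let $\delta\in\Sigma$, and let layer $s$ have $n_s$ nodes and total gain $b_s$.
Applying AM--GM within and then across layers, the geometric mean of the cycle products is at most
\[
\prod_{s=1}^k\frac{b_s}{n_s}\leq k^{-k}q^{-h^2}=(4k)^{-k}.
\]
Some cycle has a product this small, so~\eqref{eq:route} gives $\nuorc\leq1/(4k)=1/(2T)$.

Now fix $\bK$ and put $R=q^{h/8}$.
Let $d$ be a unit impulse at time zero at the root $j_0$ of the out-tree, let $d'=0$, and put $y=z+d$.
For $0\leq t<Rk$, set
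\[
w(t)=g_t\,y_{j_t}(t)\,e_{j_t},
\]
where $g_t=2$ if $j_t$ is alone in its layer and $g_t=2/R$ otherwise.
Let $j_{t+1}$ be a successor of $j_t$ that maximizes $|z_i(t+1)|$. From time $Rk$ on, set $w=0$.
As $\bK$ is deterministic, this defines a fixed schedule of gains, and hence a memoryless linear $\bDelta$.

A single-node layer costs two. In any other layer, at most $R$ nodes are used, each with gain $2/R$.
The total cost is therefore at most $2k=T$.

Each lap passes $h$ forks. By~\eqref{eq:conserve}, the controller can reduce the tracked signal by at most a factor $q$ at a fork, and not at all elsewhere.
One lap thus multiplies $|y_{j_t}(t)|$ by at least
\[
2^kR^{-2h}q^{-h}=q^{h^2/4-h}\geq2.
\]
After $R$ laps, $\|z\|_\infty\geq2^R$. Finally, $\log_2R=\frac18\sqrt{T\log_2q}$.
\end{proof}

Theorem~\ref{thm:main} applies to these plants with $\lambda=2^{-1/4}$, and $T\geq\log_2q$.
Their optimal worst-case peak gain is therefore $\exp\exp\Theta(\sqrt{T\log q})$.

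\section{Conclusions}\label{sec:conclusions}
Measuring uncertainty by a sum changes the design problem.
Linear $\nu$-synthesis is NP-hard to approximate, and its optimum can be a factor of order $n$ from what feedback allows.
Local adaptation recovers the oracle's margin for a given library, with a peak gain that does not grow with the network at fixed degree and normalized cost.
The worst-case transient is enormous, and Theorem~\ref{thm:lower} shows that this is a property of the problem. In applications, $\nu$ should therefore be accompanied by a limit on the peak gain.

We have not treated output feedback or delayed prices, nor determined the optimal margin over all controllers beyond routing plants.
Algorithm~\ref{alg:prices} approaches the oracle value without computing it, and we suspect that this is essential.

\begin{conjecture}
For some $c>0$, it is NP-hard to approximate $\nuorc$ within a factor $n^c$ for polytopic libraries.
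\end{conjecture}

\end{document}
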